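# One Direction of Slack: Minimax Limits of Linear Representation Repair under Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear editor that may delete $k$ directions must learn from noisy calibration data which ones carry a mean shift. Aimoldin et al. (2026) computed the minimax residual $\mathcal R_k$ for isotropic noise and left the general case open, with bounds that can be as far apart as $0$ and $1$. We determine $\mathcal R_k$ to within one deleted direction for every Gaussian noise covariance, dimension and sample size: $F_k\le\mathcal R_k\le F_{k-1}$, where $F_k$ is an explicit water-filling value. Both ends are sharp. With one deletion, no noise weighting improves the worst case of standard concept erasers by more than a fraction $1/r$, where $r$ is the effective rank of the noise. With two or more deletions, we also compute $\mathcal R_k$ exactly on a neighbourhood of every isotropic covariance. There, every minimax editor deletes the precision-weighted mean difference. The lower bounds come from an inequality along chords of the unit ball, which controls every eigenvalue of the posterior second moment.

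## 1 Introduction

Under isotropic calibration noise, an editor has little to decide. It deletes the observed mean difference and spends any remaining budget at random. Unequal noise levels create real choices: the editor can discount unreliable coordinates when it estimates the shift, or delete them without looking. This is the usual situation in practice, for example when calibration pairs are clustered by participant.

Aimoldin et al. (2026) bracket the minimax residual in this setting and list its value as their first open problem. They suggest that weighting by the noise may help for steep spectra. *How far can any editor improve on theirs, does weighting help, and does an exact formula survive the loss of rotational symmetry?*

**How much an editor can remove.** Theorem 2 shows that the minimax risks interlace an explicit sequence:
$$F_0\ge\mathcal R_1\ge F_1\ge\mathcal R_2\ge\dots\ge\mathcal R_{d-1}\ge F_{d-1}.$$
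There is no remainder term and no condition on the spectrum. In particular, our editor with $k+1$ deletions is at least as good in the worst case as every editor with $k$. At equal budget, it is within $1/k$ and within an absolute factor of the optimum (Corollary 3).

**What weighting can gain.** With one deletion, the unweighted erasers are minimax up to a relative error of one over the effective rank (Corollary 5). A second deletion can change the picture completely. Mean projection with random completion may then leave almost all of a shift that can be almost entirely removed (Proposition 4).

**Where the frontier is exact.** For $k\ge2$ and all covariances near an isotropic one, $\mathcal R_k$ is $d-k$ times the ratio of a ball integral to a sphere integral (Theorem 6). Without symmetry, the optimal editor must use its spare deletions to equalize the risk over shift directions.

## 2 Related work

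**Erasure from finite samples.** The model, the reduction to subspaces, the isotropic frontier and the one-deletion upper bound are due to Aimoldin et al. (2026). Kaleem (2026) derives the same frontier for unpaired classes, where whitening makes the noise isotropic. Both use the uniform prior and rotational invariance. Here the least favourable prior must be adapted to the noise.

**Linear minimax estimation.** Our water-filling problem is a capped version of Pinsker's (1980), and our editor uses his form of shrinkage. For quadratic loss on ellipsoids, Donoho et al. (1990) show that linear rules lose at most a factor $1.25$. Allard (2025) gives a finite-sample remainder which, for polynomially decaying axes, is the inverse square root of the effective dimension up to a logarithm. These lower bounds do not apply to our problem, where the parameter has known length and the action is a subspace. Capping a spectrum and rounding it to a random projector is an idea from online PCA (Warmuth and Kuzmin, 2008).

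**Directional priors.** Besson et al. (2011) use Bingham priors for Bayesian subspace estimation. Kume and Wood (2005) express Fisher–Bingham normalizing constants through densities of Gaussian quadratic forms. We use that representation together with the unimodality theorem of Yamazato (1978).

## 3 Statistical experiment and loss

Choose coordinates in which fresh representations have identity within-source covariance. The shift is $\theta u$, with $u$ on the unit sphere $\mathbb S\subset\mathbb R^d$ and $d\ge2$. The calibration contrasts $D_1,\dots,D_N$ are i.i.d. $N(\theta u,\Sigma)$ with $\Sigma\succ0$. A sufficient statistic for $u$ is
$$X=\bar D/\theta\sim N(u,\Gamma),\qquad \Gamma=\Sigma/(N\theta^2).$$
After a rotation, $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$ with $\gamma_1\ge\dots\ge\gamma_d$. Write $W=\Gamma^{-1}=\operatorname{diag}(w_i)$, $\mathbb B$ for the unit ball, and $\sigma$ for surface measure on $\mathbb S$. Editors may know $\theta$ and $\Sigma$, so our lower bounds also hold when these are unknown.

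**Editors are subspaces.** An editor is a fitted, possibly randomized matrix $M$ with $\|M-I\|_F^2\le b$ on every fit. Its loss, the share of squared Mahalanobis separation left after editing, equals $\operatorname{dist}(u,\ker M)^2$. Its cost is at least $\dim\ker M$, with equality for orthogonal projections (Aimoldin et al., 2026, Lemma 1). With $k=\lfloor b\rfloor$, the minimax risk, or frontier, is therefore
$$\mathcal R_k=\inf_{K:\ \dim K\le k}\ \sup_{u\in\mathbb S}\ \mathbb E_u\operatorname{dist}(u,K)^2 .$$
The nontrivial budgets are $1\le k\le d-1$.

Given a prior on $\mathbb S$, let $B_X=\mathbb E[uu^\top\mid X]$ have eigenvalues $\mu_1\ge\dots\ge\mu_d$. Ky Fan's principle gives
$$\mathcal R_k\ge\sum_{j>k}\mathbb E\,\mu_j(B_X).\tag{1}$$

**The known bracket.** Let $\mathcal R^{\rm iso}_{m,k}(\kappa)$ be the frontier in dimension $m$ at $\Gamma=I/\kappa$. Aimoldin et al. (2026, Section 6) prove
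$$\max_{k<m\le d}\mathcal R^{\rm iso}_{m,k}(1/\gamma_m)\le\mathcal R_k\le\frac{d-k}{d-1}\cdot\frac{\operatorname{tr}\Gamma}{1+\operatorname{tr}\Gamma}.\tag{2}$$
Their editor deletes $X$ and $k-1$ uniformly random directions orthogonal to it.

## 4 The frontier for every covariance

A Bingham prior has a quadratic log-density on the sphere, and so does its posterior. The next lemma bounds the entire spectrum of such a law.

**Lemma 1 (Chord inequality).** *Let $g(x)=\exp(-x^\top\Omega x/2+h^\top x)$, where $\Omega$ is symmetric with eigenvalues $\omega_1\le\dots\le\omega_d$. Let $B$ be the second-moment matrix of the law proportional to $g\,d\sigma$, and put*
$$\Lambda_g(\omega)=\frac{\int_{\mathbb B}g(x)\,e^{-\omega(1-\|x\|^2)/2}\,dx}{\int_{\mathbb S}g\,d\sigma}.$$
*For every unit vector $\xi$,*
$$\xi^\top B\xi\ge\Lambda_g(\xi^\top\Omega\xi),$$
*with equality exactly when $\xi$ is an eigenvector of $\Omega$ orthogonal to $h$. Consequently $\mu_j(B)\ge\Lambda_g(\omega_j)$ for every $j$.*

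*Proof.* Take $\omega=\xi^\top\Omega\xi$, and let $G$ be the integrand in the numerator. It equals $g$ on $\mathbb S$. Along lines parallel to $\xi$, the quadratic terms of $\log G$ cancel, so $G$ is convex on each such line. For $y\in\mathbb B\cap\xi^\perp$ and $\ell=(1-\|y\|^2)^{1/2}$, the Hermite–Hadamard inequality gives
$$\int_{-\ell}^{\ell}G(y+s\xi)\,ds\le\ell\,\{g(y+\ell\xi)+g(y-\ell\xi)\}.$$
On either hemisphere, $u=y\pm\ell\xi$ satisfies $\ell=|\xi^\top u|$ and $dy=|\xi^\top u|\,d\sigma(u)$. Integrating over $y$ gives $\int_{\mathbb B}G\le\int_{\mathbb S}(\xi^\top u)^2g\,d\sigma$. Equality means that $G$ is constant on the chords, which is the stated condition.

Finally, $\Lambda_g$ is decreasing, and $\xi^\top\Omega\xi\le\omega_j$ on a subspace of dimension $j$. The Courant–Fischer theorem gives the last claim. ∎

Let $\Delta=\{p\ge0:\sum_ip_i\le1\}$. For $0\le k\le d-1$, define
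$$F_k=\max_{p\in\Delta}\Big\{\text{sum of the }d-k\text{ smallest of the numbers }v_i=\frac{p_i\gamma_i}{p_i+\gamma_i}\Big\}.\tag{3}$$
With $\mathcal Q_k=\{q\in[0,1]^d:\sum_iq_i=d-k\}$, this concave program has the dual form (Lemma 7)
$$F_k=\min_{\lambda>0,\ q\in\mathcal Q_k}\Big\{\lambda^2+\sum_i\gamma_i(\sqrt{q_i}-\lambda)_+^2\Big\}.\tag{4}$$

**Theorem 2 (Interlacing frontier).** *For every $\Gamma\succ0$ and $1\le k\le d-1$,*
$$F_k\le\mathcal R_k\le F_{k-1}.$$
*The following editor satisfies the upper bound. Take $(\lambda,q)$ optimal in (4) for $F_{k-1}$. Independently of the data, draw a set $S$ of $k-1$ coordinates with $\mathbb P(i\notin S)=q_i$. Delete the axes in $S$ and the vector*
$$\hat u_i=(1-\lambda/\sqrt{q_i})_+X_i .$$

**Why no editor does better.** Under a prior $N(0,\operatorname{diag}p)$, the posterior covariance would be $\operatorname{diag}(v)$, and (1) would give $F_k$. That prior is not supported on the sphere, and knowing the length of $u$ carries information. Appendix A constructs a Bingham prior that nevertheless satisfies $\mathbb E\mu_j(B_X)\ge v_j$ for every $j$. The construction relies on a feature of (3): at the optimum, the largest $v_i$ is attained at least twice.

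**What the formula says.** The optimal variances have the form
$$v_i=\min\{t,(1-\lambda)\gamma_i\}.$$
In quiet directions, the least favourable shift has energy proportional to the noise. In noisy directions, its posterior variance is capped at $t$, since the editor would delete any direction that stood out.

Always $F_0=\operatorname{tr}\Gamma/(1+\operatorname{tr}\Gamma)$. At $\Gamma=I/\kappa$, we have $F_k=(d-k)/(d+\kappa)$. In general, the width of the interval is controlled by the effective rank of the tail, $r_k=\sum_{i\ge k}\gamma_i/\gamma_k$, a quantity familiar from Bartlett et al. (2020).

**Corollary 3 (Optimality at equal budget).** *For every $\Gamma\succ0$ and $1\le k\le d-1$,*
$$\mathcal R_k\ge\max\Big\{\Big(1-\frac1{r_k}\Big)F_{k-1},\quad F_{k-1}-\min\Big\{\gamma_k,\frac1k\Big\},\quad \frac{F_{k-1}}{13}\Big\}.$$

Thus $\mathcal R_k/F_{k-1}\to1$ along every sequence with $r_k\to\infty$, whatever the signal strength and budget. The next result shows that the interval cannot be narrowed uniformly, and that simpler editors do not suffice.

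**Proposition 4 (Sharpness and separations).**

1. *For every $d$ and $k$, the ratio $(\mathcal R_k-F_k)/(F_{k-1}-F_k)$ has infimum $0$ and supremum $1$ over $\Gamma$.*
2. *Fix $c>0$, and take $k=2$, $\gamma_1=d$ and $\gamma_i=c/(i\log d)$ for $i\ge2$. As $d\to\infty$, $\mathcal R_2\to c/(1+c)$. The bounds in (2) tend to $0$ and $1$, and the worst-case risk of the editor behind (2) tends to $1$.*
3. *Take $\gamma_i=L$ for $i\le k$ and $\gamma_i=1/L$ otherwise. As $L\to\infty$, deleting $X$ and the $k-1$ noisiest axes has worst-case risk tending to $1$, whereas $\limsup\mathcal R_k\le1/k$.*

Both results are proved in Appendix B.

### 4.1 A consequence for erasers and clustered calibration

MP (Haghighatkhah et al., 2022), centered rank-one SAL (Shao et al., 2023) and binary LEACE (Belrose et al., 2023) all have kernel $\operatorname{span}\{\bar D\}$ (Aimoldin et al., 2026). Let $\mathcal R^{\rm mean}$ be their common worst-case residual.

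**Corollary 5 (Limits of noise weighting).** *For every $\Sigma\succ0$,*
$$\frac{\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op}}{N\theta^2+\operatorname{tr}\Sigma}\le\mathcal R_1\le\mathcal R^{\rm mean}\le\frac{\operatorname{tr}\Sigma}{N\theta^2+\operatorname{tr}\Sigma}\le13\,\mathcal R_1 .$$

*Proof.* At $k=1$, the editor of Theorem 2 has $q=(1,\dots,1)$ and deletes $\bar D$. Apply Corollary 3. ∎

The erasers therefore nearly match an oracle that knows $\Sigma$ and $\theta$, although their kernel uses neither. Weighting can still help for a particular shift.

**Two-level calibration.** Suppose $P$ participants give $n$ pairs each, with Gaussian between- and within-participant covariances $\Sigma_b\succ0$ and $\Sigma_w$. The participant means are sufficient, so $\Gamma=(\Sigma_b+\Sigma_w/n)/(P\theta^2)$. Since $F_k$ is nondecreasing in each $\gamma_i$,
$$\mathcal R_k\ge F_k\big(\Sigma_b/(P\theta^2)\big)\qquad\text{for every }n.$$
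Aimoldin et al. show that their editor's guarantee stalls as $n$ grows. Theorem 2 locates the corresponding floor for all editors, to within one direction.

## 5 An exact frontier beyond isotropy

The prior proportional to $e^{u^\top Wu/2}$ cancels the quadratic term of the likelihood. Near isotropy, it is exactly least favourable.

**Theorem 6 (Exact anisotropic frontier).** *For every $\Gamma\succ0$ and $1\le k\le d-1$,*
$$\mathcal R_k\ge(d-k)\,\frac{\int_{\mathbb B}e^{x^\top\Gamma^{-1}x/2}\,dx}{\int_{\mathbb S}e^{u^\top\Gamma^{-1}u/2}\,d\sigma(u)}.\tag{5}$$
*For every $d\ge3$ and $\kappa>0$, there is $\eta>0$ such that equality holds whenever $\|\Gamma^{-1}-\kappa I\|_{\rm op}\le\eta$ and $2\le k\le d-1$. In that case minimax editors exist, and each of them deletes $\Sigma^{-1}\bar D$ almost surely.*

**Proof idea (Appendix C).** The posterior is von Mises–Fisher around $WX$. A Bayes rule must delete that direction, but may choose its other $k-1$ directions freely. We bias this choice so that the risk is constant in $u$, correcting each spherical harmonic of the risk on its own shell of values of $\|WX\|$.

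At $\Gamma=I/\kappa$, the right side of (5) is $(d-k)\int_0^1r^{d-1}e^{-\kappa(1-r^2)/2}dr$, the isotropic frontier of Aimoldin et al. At every non-scalar $\Gamma$ in the neighbourhood, their editor almost surely misses $\Sigma^{-1}\bar D$, so it is not minimax.

## 6 Discussion

The program (3) gives necessary and sufficient calibration requirements for any noise spectrum, and the two differ by one unit of budget. When the effective rank is large, better estimation of a single direction offers almost no worst-case gain. Large gains require further deletions, spread over the noisy directions with the probabilities in (4).

**Limitations.** The lower bounds assume Gaussian calibration and a single shift. The upper bound in Theorem 2 needs only two moments. For $k\ge2$, our editors use $\Gamma$, and hence the shift strength. The radius in Theorem 6 depends on $d$ and $\kappa$, and we do not claim that it is large.

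**What remains open.** We have not found the exact position of $\mathcal R_k$ inside $[F_k,F_{k-1}]$ for general $\Gamma$, or the full set on which (5) is an equality. The cost of learning $\Gamma$ when $k\ge2$ is also unknown.

## References

- Aimoldin, A., Chen, Y., Mussabayeva, A., and Liu, X. (2026). Detecting a shift is not enough: Exact minimax limits of linear representation repair. arXiv:2610.08069.
- Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.
- Bartlett, P., Long, P., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.
- Belrose, N., et al. (2023). LEACE: Perfect linear concept erasure in closed form. *NeurIPS*.
- Besson, O., Dobigeon, N., and Tourneret, J.-Y. (2011). Minimum mean square distance estimation of a subspace. *IEEE Trans. Signal Process.* 59.
- Donoho, D., Liu, R., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
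- Haghighatkhah, P., et al. (2022). Better hit the nail on the head than beat around the bush: Removing protected attributes with a single projection. *EMNLP*.
- Kaleem, A. (2026). How many labels does concept erasure need? A lower bound for prior-free erasers and the price of a dictionary prior. arXiv:2612.27328.
- Kume, A., and Wood, A. (2005). Saddlepoint approximations for the Bingham and Fisher–Bingham normalising constants. *Biometrika* 92.
- Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
- Shao, S., Ziser, Y., and Cohen, S. (2023). Gold doesn't always glitter: Spectral removal of linear and nonlinear guarded attribute information. *EACL*.
- Thiruvenkatachar, V., and Nanjundiah, T. (1951). Inequalities concerning Bessel functions and orthogonal polynomials. *Proc. Indian Acad. Sci. A* 33.
- Warmuth, M., and Kuzmin, D. (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9.
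- Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6.

# Supplementary Materials

**Roadmap.** Appendix A proves the interlacing theorem. Appendix B proves the equal-budget bounds and the examples, and Appendix C proves the exact formula.

## A Proof of Theorem 2

### A.1 The water-filling saddle point

**Lemma 7.** *For $0\le k\le d-1$, the values (3) and (4) agree. There is a maximizer of (3) with $\sum_ip_i=1$ and*
$$v_i=\min\{t,(1-\lambda)\gamma_i\},\qquad v_1=\dots=v_{k+1}=t,$$
*for some $t>0$ and $\lambda\in(0,1)$.*

*Proof.* The objective in (3) is $\min_{q\in\mathcal Q_k}\sum_iq_iv_i$. This sum is concave in $p$ and linear in $q$, so it has a saddle point. For $\lambda>0$,
$$\max_{p_i\ge0}\{q_iv_i-\lambda^2p_i\}=\gamma_i(\sqrt{q_i}-\lambda)_+^2,$$
and the maximum is attained only at
$$v_i=\gamma_i(1-\lambda/\sqrt{q_i})_+.\tag{6}$$
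Summing over $i$ shows that (3) is at most (4). At the saddle point, the constraint $\sum_ip_i\le1$ is active with a multiplier $\lambda^2>0$. This gives equality, and (6) holds there.

Let $t$ be the $(k+1)$-th largest $v_i$. Since $F_k>0$, we have $t>0$, and hence $\lambda<1$. Optimality of $q$ gives $q_i=1$ when $v_i<t$, and $q_i=0$ when $v_i>t$. The second case contradicts (6). In the first case, $v_i=(1-\lambda)\gamma_i$. If $v_i=t$, then (6) gives $t\le(1-\lambda)\gamma_i$. ∎

### A.2 The risk of the editor

The vertices of $\mathcal Q_{k-1}$ are its zero–one vectors, so the random set $S$ exists. Put $s_i=(1-\lambda/\sqrt{q_i})_+$, with $s_i=0$ if $q_i=0$. The deleted subspace contains the vector that equals $u$ on $S$ and $\hat u$ off $S$. The risk is therefore at most
$$\mathbb E\sum_{i\notin S}(u_i-\hat u_i)^2=\sum_iq_i\{(1-s_i)^2u_i^2+s_i^2\gamma_i\}\le\lambda^2+\sum_i\gamma_i(\sqrt{q_i}-\lambda)_+^2=F_{k-1}.$$

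### A.3 Averaging the chord inequality

For $a\in\mathbb R^d$ and $A=\operatorname{diag}(a)$, let $\pi_a$ be the prior proportional to $e^{-u^\top Au/2}d\sigma$, with normalizing constant $Z_a$. Define
$$\Lambda_a(\omega)=\frac1{Z_a}\int_{\mathbb B}e^{-x^\top Ax/2-\omega(1-\|x\|^2)/2}\,dx .$$

Let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. The posterior is proportional to $g_X(u)=e^{-u^\top Au/2}\varphi_\Gamma(X-u)$. Up to a constant, this has the form in Lemma 1, with $\Omega=A+W$ and $h=WX$.

The marginal density of $X$ is $Z_a^{-1}\int_{\mathbb S}g_X\,d\sigma$, which cancels the denominator of $\Lambda_{g_X}$. Since $\varphi_\Gamma(X-x)$ integrates to one in $X$, Fubini's theorem gives
$$\mathbb E\,\Lambda_{g_X}(\omega)=\Lambda_a(\omega).\tag{7}$$
Hence, if the numbers $\omega_j=a_j+w_j$ are nondecreasing in $j$,
$$\mathbb E\,\mu_j(B_X)\ge\Lambda_a(\omega_j)\qquad(1\le j\le d).\tag{8}$$

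### A.4 Comparison with a Gaussian prior

A Gaussian prior with precisions $z_i=1/\Lambda_a(\omega_i)-w_i$ would have posterior variances $\Lambda_a(\omega_i)$. The next lemma says that such a prior needs total energy at least one.

**Lemma 8.** *Let $a_{(2)}$ be the second smallest entry of $a$, and suppose $\omega_i\ge\max\{a_i,a_{(2)}\}$ for all $i$. If all the numbers*
$$z_i=1/\Lambda_a(\omega_i)-\omega_i+a_i$$
*are positive, then $\sum_i1/z_i\ge1$.*

*Proof.* Adding one constant to all $a_i$ and $\omega_i$ changes nothing. After relabelling, assume $0=a_1\le a_2\le\dots\le a_d$.

We let the squared radius $r$ of the sphere vary. Put
$$f(r)=\tfrac12r^{d/2-1}\int_{\mathbb S}e^{-ru^\top Au/2}d\sigma,$$
$$\Lambda(r,\omega)=r\Lambda_{ra}(r\omega)=\frac1{2f(r)}\int_0^rf(y)e^{-\omega(r-y)/2}dy,$$
and define
$$c_r(\omega)=\frac1{\Lambda(r,\omega)}-\omega,\qquad m_i(r)=\Lambda(r,a_i),\qquad x_i(r)=1-a_im_i(r)=m_i(r)\,c_r(a_i).$$
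The equality case of Lemma 1 gives $m_i(r)=r\,\mathbb E_{\pi_{ra}}u_i^2$. Together with differentiation of the integral, this yields
$$\sum_im_i(r)=r,\qquad m_i'=\frac{x_i}2-\frac{f'}f\,m_i .\tag{9}$$

*Step 1: the function $\omega\mapsto c_r(\omega)_+$ is nonincreasing.* For $\ell>0$, the function $f_\ell(y)=f(y)e^{-\ell y/2}$ is proportional to the density of $\sum_iZ_i^2/(a_i+\ell)$, with independent standard normal $Z_i$. A sum of independent gamma variables is self-decomposable, and every self-decomposable law on the line is unimodal (Yamazato, 1978). So $f_\ell$ is nondecreasing and then nonincreasing. This property passes to the pointwise limit $f_0=f$, whose turning point we call $r_0\in[0,\infty]$.

For $\ell\ge0$, integration by parts gives
$$\Lambda(r,\omega)\{c_r(\omega)-\ell\}=\frac1{f_\ell(r)}\int_{[0,r]}e^{-(\omega+\ell)(r-y)/2}\,df_\ell(y),\tag{10}$$
where $df_\ell$ includes the mass $f(0+)\ge0$ at zero. For some $y_0\in[0,r]$, this measure is nonnegative on $[0,y_0]$ and nonpositive on $(y_0,r]$. Thus $c_r(\omega)-\ell$ has the sign of
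$$\int_{[0,r]}e^{(\omega+\ell)(y-y_0)/2}\,df_\ell(y),$$
which is nonincreasing in $\omega$. So $c_r(\omega)\le\ell$ implies $c_r(\omega')\le\ell$ for all $\omega'\ge\omega$. Taking $\ell=c_r(\omega)_+$ proves the claim.

*Step 2: reduction to a function of the radius.* We have $z_i=a_i+c_1(\omega_i)$. Step 1 gives $0<z_1\le c_1(a_2)$, and $z_i\le a_i+c_1(a_i)_+$ for $i\ge2$. Therefore $x_2(1)>0$ and $\sum_i1/z_i\ge\Phi(1)$, where
$$\Phi(r)=\frac{m_2(r)}{x_2(r)}+m_2(r)+\sum_{i\ge3}\min\{m_i(r),1/a_i\}$$
and $1/0=\infty$. It remains to show that $\Phi(1)\ge1$.

*Step 3: before the turning point.* Suppose $0<r\le r_0$ and $x_2(r)>0$. By (10) with $\ell=0$, we have $c_r\ge0$, so each minimum in $\Phi$ equals $m_i$. Step 1 gives
$$\frac{m_2}{x_2}=\frac1{c_r(a_2)}\ge\frac1{c_r(0)}=m_1.$$
Hence $\Phi(r)\ge r$ by (9). This finishes the proof if $r_0\ge1$.

*Step 4: after the turning point.* On $(r_0,1]$ we have $f'\le0$, so $m_i'\ge x_i/2$. It follows that $e^{a_2r/2}x_2(r)$ is nonincreasing there. Since $x_2(1)>0$, the function $x_2$ is positive on this interval, and also at $r_0$ if $r_0>0$.

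Each $\min\{m_i,1/a_i\}$ is nondecreasing on the interval, because $m_i'>0$ whenever $m_i<1/a_i$. Moreover,
$$\Big(\frac{m_2}{x_2}+m_2\Big)'=m_2'\Big(\frac1{x_2^2}+1\Big)\ge\frac12\Big(\frac1{x_2}+x_2\Big)\ge1 .$$
Thus $\Phi(1)\ge\Phi(r)+1-r$ for $r\in(r_0,1]$. Let $r\downarrow r_0$, using Step 3 if $r_0>0$ and $\Phi\ge0$ if $r_0=0$. In both cases, $\Phi(1)\ge1$. ∎

### A.5 Choosing the prior

Take $p$, $v$ and $t$ from Lemma 7. Because $k\ge1$, we have $v_1=v_2=t$.

For $\omega\in[0,\infty)^d$, put $a=\omega-w$ and
$$\psi_\omega(s)=\frac{\Lambda_a(s)}{\Lambda_a(0)}=\mathbb E\,e^{-s(1-\|Y\|^2)/2},$$
where $Y$ has density proportional to $e^{-y^\top Ay/2}$ on $\mathbb B$. This function is jointly continuous in $(\omega,s)$, equals one at $s=0$, and is strictly decreasing in $s$.

Given the direction of $Y$, the density of $\|Y\|^2$ on $(0,1)$ is proportional to $r^{d/2-1}e^{-\alpha r/2}$ for some $\alpha\ge-w_d$. By likelihood-ratio ordering, this law is stochastically largest at $\alpha=-w_d$. Hence $\psi_\omega(s)\to0$ as $s\to\infty$, uniformly in $\omega$.

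The map $\omega\mapsto(\psi_\omega^{-1}(v_i/t))_{i\le d}$ is therefore continuous, with values in a fixed cube $[0,L]^d$. Brouwer's theorem gives a fixed point. There,
$$0=\omega_1=\omega_2\le\dots\le\omega_d,\qquad\Lambda_a(\omega_i)=\beta v_i,\qquad\beta=\Lambda_a(0)/t .$$

Since $a_1$ and $a_2$ are negative, $\omega_i\ge\max\{a_i,a_{(2)}\}$ for every $i$. If $\beta<1$, then
$$z_i=\frac1{\beta v_i}-w_i>\frac1{v_i}-w_i=\frac1{p_i}>0 .$$
This gives $\sum_i1/z_i<\sum_ip_i=1$, contradicting Lemma 8. So $\beta\ge1$, and (1) and (8) yield
$$\mathcal R_k\ge\sum_{j>k}v_j=F_k.\qquad\blacksquare$$

## B Proofs of Corollary 3 and Proposition 4

### B.1 The width of the interval

Apply Lemma 7 at $k-1$. Then $F_{k-1}=\sum_{i\ge k}v_i$ and $v_k=t$. Using the same $p$ in (3) gives $F_k\ge F_{k-1}-t$.

Since $t\le(1-\lambda)\gamma_k$, we have $v_i\ge t\gamma_i/\gamma_k$ for $i\ge k$, so $t\le F_{k-1}/r_k$. Also $kt\le\sum_ip_i=1$, so $t\le\bar t:=\min\{\gamma_k,1/k\}$. This proves the first two bounds of Corollary 3.

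### B.2 The absolute factor

It suffices to prove $\mathcal R_k\ge9\bar t/100$, because then $F_{k-1}\le F_k+\bar t\le13\,\mathcal R_k$.

Take the prior $u=(\rho Y,\sqrt{1-\rho^2},0,\dots,0)$, with $Y$ uniform on the unit sphere of $\mathbb R^k$ and $\rho^2=k\bar t/4\le1/4$. Only the first $k$ coordinates of $X$ are informative. Lowering their noise variances to $\bar t$ cannot raise the Bayes risk, and gives an isotropic experiment for $Y$ at strength $k/4$.

The posterior of $Y$ is von Mises–Fisher with some concentration $\alpha$. With $I_\nu$ the modified Bessel function, put
$$b_k=\frac{I_{k/2}(\alpha)}{\alpha I_{k/2-1}(\alpha)}.$$
The posterior covariance has eigenvalue $b_k$ with multiplicity $k-1$, and eigenvalue $s=1-(k-1)b_k-\alpha^2b_k^2$ along the mean.

The Bessel recurrence gives $1/b_k=k+\alpha^2b_{k+2}$. The inequality $I_\nu^2\ge I_{\nu-1}I_{\nu+1}$ for $\nu>0$ (Thiruvenkatachar and Nanjundiah, 1951) gives $b_k\ge b_{k+2}\ge b_{k+4}$. Hence $0\le b_k-b_{k+2}\le2b_kb_{k+2}$, and
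$$b_k\ge s=b_k-\alpha^2b_k(b_k-b_{k+2})\ge2kb_k^2-b_k .$$

The number $b_k$ is the ratio of the ball and sphere integrals of $e^{\alpha x_1}$ in $\mathbb R^k$. So (7), which also holds in dimension one, gives
$$\mathbb Eb_k=\int_0^1r^{k-1}e^{-k(1-r^2)/8}dr\ge\int_0^1r^{k-1+k/4}dr=\frac4{5k}.$$
By Jensen's inequality, $\mathbb Es\ge12/(25k)$.

On the plane spanned by the posterior mean of $Y$ and $e_{k+1}$, the matrix $B_X$ has determinant $\rho^2(1-\rho^2)s$ and eigenvalues at most one. Its other $k-1$ nonzero eigenvalues equal $\rho^2b_k$. Therefore
$$\mathcal R_k\ge\mathbb E\mu_{k+1}(B_X)\ge\rho^2(1-\rho^2)\,\mathbb Es\ge\frac{9\bar t}{100}.\qquad\blacksquare$$

### B.3 The examples

*Part 1.* At $\Gamma=I/\kappa$, we have $F_k=(d-k)/(d+\kappa)$ and $F_{k-1}-F_k=1/(d+\kappa)$. Random deletion gives $\mathcal R_k\le1-k/d$. So the ratio tends to zero as $\kappa\to0$.

For the other end, take $\Gamma=\varepsilon\operatorname{diag}(1,\dots,1,\delta)$ with $0<\delta<1$, and let $\varepsilon\to0$. The bound $v_i\le\gamma_i$ and the choice $p_i=1/d$ give $F_j/\varepsilon\to d-j-1+\delta$.

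Use the prior $u=(\sqrt\varepsilon\,y,\sqrt{1-\varepsilon\|y\|^2})$, with $y$ uniform on $[-L,L]^{d-1}$. For a unit vector $\xi=(\xi',\xi_d)$,
$$\xi^\top u=\xi_d+\sqrt\varepsilon\,\xi'^\top y+O(\varepsilon).$$
If $|\xi_d|\ge\varepsilon^{1/4}$, the square of this is much larger than $\varepsilon$. Otherwise $\|\xi'\|^2\ge1-\sqrt\varepsilon$, and we bound the second moment below by the variance. Thus, uniformly in $X$,
$$\mu_d(B_X)\ge\varepsilon\{\mu_{\min}(\operatorname{Cov}(y\mid X))-o(1)\}.$$

The mean of $X_d$ varies by $O(\varepsilon)$, against noise of order $\sqrt\varepsilon$. So the rescaled experiment converges in total variation to observing $N(y,I_{d-1})$ and an independent noise coordinate. As $y$ is bounded, the expected smallest posterior eigenvalue converges too. In the limit experiment the posterior is a standard Gaussian truncated to the cube, so this expectation has lower limit at least one as $L\to\infty$.

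By (1), $\liminf\mathcal R_k/\varepsilon\ge d-k$. The ratio therefore has lower limit at least $1-\delta$, and $\delta$ is arbitrary.

*Part 2.* Let $\tau=\sum_{i\ge2}\gamma_i$, which tends to $c$. Take $q=(0,1,\dots,1)$ in (4), and $p=(0,\gamma_2,\dots,\gamma_d)/\tau$ in (3). This gives
$$\frac{\tau-\gamma_2-\gamma_3}{1+\tau}\le F_2\le\mathcal R_2\le F_1\le\frac\tau{1+\tau}.$$
Each term on the left of (2) is at most $m\gamma_m=c/\log d$, by the upper bound in (2) applied in dimension $m$.

At $u=e_2$, we have $(u^\top X)^2/\|X\|^2\le X_2^2/X_1^2\to0$ in probability. Random completion removes only a share $1/(d-1)$ of the rest. So the risk of that editor tends to one, and with it the upper bound in (2).

*Part 3.* At $u=e_d$, the stated rule removes $X_d^2/\sum_{i\ge k}X_i^2$, which tends to zero in probability. In (4), take $q_i=1/k$ for $i\le k$, $q_i=1$ otherwise, and $\lambda^2=1/k$. This gives $F_{k-1}\le1/k+(d-k)/L$. ∎

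## C Proof of Theorem 6

### C.1 The Bayes rules

Use the prior $\pi_a$ with $a=-w$. Then $\Omega=0$, and (1) and (8) give (5). Call its right side $c=(d-k)\Lambda_a(0)$.

Put $h=WX$ and $\hat h=h/\|h\|$. By symmetry and the equality condition in Lemma 1, $B_X$ has eigenvalue $\Lambda_{g_X}(0)$ on $h^\perp$ and a strictly larger eigenvalue along $h$. So the Bayes rules are exactly those that almost surely delete a $k$-dimensional subspace containing $h$. By (7), their Bayes risk is $c$.

It suffices to find one such rule with constant risk. Then $\mathcal R_k=c$, and every minimax rule is Bayes.

Let $Q(h)$ be a measurable symmetric matrix with
$$Qh=0,\qquad0\preceq Q\preceq I,\qquad\operatorname{tr}Q=d-k.\tag{11}$$
Keep a random set of $d-k$ of its eigenvectors, with inclusion probabilities equal to their eigenvalues, and delete the rest. This is a Bayes rule with risk $\mathbb E_u[u^\top Q(h)u]$.

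Start from $Q_0=\varrho(I-\hat h\hat h^\top)$, where $\varrho=(d-k)/(d-1)$. Since $2\le k\le d-1$, both $\varrho$ and $1-\varrho$ are at least $1/(d-1)$. Under $u$, the density of $h$ is $\varphi_W(h)e^{h^\top u-u^\top Wu/2}$. Define on $\mathbb S$
$$G(u)=e^{u^\top Wu/2}\{c-\mathbb E_u[u^\top Q_0u]\}.$$
This function is even. It satisfies $\int G\,d\sigma=0$, because $Q_0$ is Bayes.

We will construct a symmetric traceless matrix $T(h)$ with $T(h)h=0$ such that
$$\int u^\top T(h)u\;e^{h^\top u}\,dh=G(u)\quad(u\in\mathbb S),\qquad\|T(h)\|_{\rm op}\le\frac{\varphi_W(h)}{d-1}.\tag{12}$$
Then $Q=Q_0+T/\varphi_W$ satisfies (11) and has constant risk $c$.

Below, $\|W-\kappa I\|_{\rm op}\le\eta\le\kappa/2$, and $C$ denotes constants depending only on $d$ and $\kappa$.

### C.2 The harmonics of the risk decay factorially

Put $W_s=(W^{-1}+sI)^{-1}$ and $\chi(y)=(y+y^2)e^{y/2}$. The identity $\|h\|^{-2}=\frac12\int_0^\infty e^{-s\|h\|^2/2}ds$ and Gaussian integration give
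$$G(u)=(c-\varrho)e^{u^\top Wu/2}+\frac\varrho2\int_0^\infty\frac{\chi(u^\top W_su)}{\det(I+sW)^{1/2}}\,ds .$$
The weight $\det(I+sW)^{-1/2}$ has integral at most $C$, because $d\ge3$.

The spectrum of each $W_s$, including $W_0=W$, lies in a subinterval of $[0,2\kappa]$ of length $2\eta$. On $[0,2\kappa]$, the derivatives of all orders of $e^{y/2}$ and $\chi$ are bounded by one constant. By Taylor's theorem, for each $n\ge1$, the function $G$ is uniformly within $C(2\eta)^n/n!$ of a polynomial of degree at most $2n-2$.

Write $G=\sum_{n\ge1}G_n$, where $G_n$ is a spherical harmonic of degree $2n$. It is orthogonal to that polynomial, so
$$\|G_n\|_{L^2(\sigma)}\le C(2\eta)^n/n!.\tag{13}$$

### C.3 Correcting one harmonic on each shell

Let $Y$ be a spherical harmonic of degree $2n$, so that $\Delta_{\mathbb S}Y=-\nu_nY$ with $\nu_n=2n(2n+d-2)$. Let
$$H_Y(\xi)=\nabla^2_{\mathbb S}Y(\xi)+\frac{\nu_nY(\xi)}{d-1}(I-\xi\xi^\top)$$
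be its traceless Hessian, viewed as a $d\times d$ matrix that annihilates $\xi$. The identity $\operatorname{div}\nabla^2_{\mathbb S}Y=\nabla\Delta_{\mathbb S}Y+(d-2)\nabla Y$ gives
$$\operatorname{div}\operatorname{div}H_Y=\beta_nY,\qquad\beta_n=\frac{d-2}{d-1}\,\nu_n(\nu_n-d+1)>0 .$$

The traceless Hessian of $\xi\mapsto e^{r\xi^\top u}$ is the traceless tangential part of $r^2uu^\top e^{r\xi^\top u}$. Two integrations by parts and the Funk–Hecke formula therefore give
$$\int_{\mathbb S}u^\top H_Y(\xi)u\;e^{r\xi^\top u}d\sigma(\xi)=\frac{\beta_n}{r^2}\int_{\mathbb S}Y(\xi)e^{r\xi^\top u}d\sigma(\xi)=\beta_n(2\pi)^{d/2}r^{-1-d/2}I_{2n+d/2-1}(r)\,Y(u).$$

Integrating over the shell $E_n=\{n\le\|h\|^2<n+1\}$ yields
$$\int_{E_n}u^\top H_Y(\hat h)u\;e^{h^\top u}dh=\alpha_nY(u),$$
where
$$\alpha_n=\beta_n(2\pi)^{d/2}\int_{\sqrt n}^{\sqrt{n+1}}r^{d/2-2}I_{2n+d/2-1}(r)\,dr .$$
The first term of the Bessel series gives
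$$\alpha_n\ge C^{-n}\frac{n^n}{(2n)!}\ge\frac{(4C)^{-n}}{n!}.\tag{14}$$

Set $T(h)=H_{G_n}(\hat h)/\alpha_n$ on $E_n$ for $n\ge1$, and $T(h)=0$ for $\|h\|<1$. Sobolev embedding on $\mathbb S$ gives $\|Y\|_\infty+\|H_Y\|_\infty\le Cn^C\|Y\|_{L^2(\sigma)}$. By (13) and (14), $\|T\|_{\rm op}\le(C\eta)^n$ on $E_n$. Also $\varphi_W\ge C^{-n}$ on $E_n$. After enlarging $C$,
$$\sup_{h\in E_n}\frac{\|T(h)\|_{\rm op}}{\varphi_W(h)}\le(C\eta)^n\le\frac1{d-1}\qquad\text{for all }n\ge1,$$
provided $\eta$ is small enough.

This is the bound in (12). It also justifies summing the shell integrals, whose total is $\sum_nG_n=G$. So (12) holds, and the theorem follows. ∎
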